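# Learning Nonlinear PDEs from Solution Data: Sharp Identifiability Bounds and Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much solution data is needed to learn a partial differential equation of unknown form? We answer this question for fully nonlinear parabolic equations $\partial_tu=F(u,\nabla u,\dots,\nabla^mu)$ in $n$ space dimensions, where $F$ is an unknown function of $d$ variables with smoothness $\beta\ge1$. We treat degenerate parabolic scalar equations of second order and a class of parabolic systems of any even order. The Hausdorff distance between solution sets controls $F$ with the sharp Hölder exponent $\beta/(\beta+m)$. Under Gaussian noise of variance $\sigma^2$, recovering $F$ to accuracy $\epsilon$ takes $\sigma^2\epsilon^{-2-(d+2m)/\beta+o(1)}$ point measurements, even if initial conditions and sensor positions are chosen adaptively. For $\beta\ge m+1$ we find both the number of measurements and the number of solutions up to constant factors. The main step is to construct a family of well-separated equations which has nearly the full metric entropy of the class, but whose solutions almost coincide for every admissible initial condition.

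## 1 Introduction

Many algorithms infer a differential equation from measurements of its solutions [2, 3, 4]. Much less is known about how much data the task requires. Pan and Bölcskei [1] proposed comparing equations through the Hausdorff distance between their solution sets. For ODEs they derived identifiability bounds and sufficient sample sizes, and they named general PDEs as the goal of this program.

This paper develops the theory for nonlinear parabolic PDEs, with lower bounds on the sample size as well as upper bounds. The unknown is the entire right-hand side $F$, including its dependence on the highest derivatives. Table 1 summarizes the results. In particular, for $\beta\ge m+1$ and fixed noise variance, the best uniform accuracy obtainable from $M$ measurements of $N$ solutions has order
$$N^{-\frac{\beta}{d-n}}+\Big(\frac{\log M}{M}\Big)^{\frac{\beta}{2(\beta+m)+d}}.$$
The exponent of $M$ is sharp for every $\beta\ge1$. For example, learning a Lipschitz law $u_t=F(u,u_x,u_{xx})$ costs $\epsilon^{-9+o(1)}$ noisy measurements.

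| Resource | Order sufficient for accuracy $\epsilon$ | Necessary when |
|---|---|---|
| Level of bounded noise | $\epsilon^{1+m/\beta}$ | $\beta\ge1$ |
| Measurements, bounded noise | $\epsilon^{-d/\beta}$ | $\beta\ge1$ |
| Measurements, Gaussian noise | $\sigma^2\epsilon^{-2-(d+2m)/\beta}\log(1/\epsilon)$ | $\beta\ge m+1$; up to $\epsilon^{o(1)}$ for all $\beta\ge1$ |
| Solutions | $\epsilon^{-(d-n)/\beta}$ | $\beta\ge m$; up to $\epsilon^{1/\beta}$ for all $\beta\ge1$ |

*Table 1: Cost of learning an equation of order $m$ (Theorems 5.2 and 5.3).*

The lower bound under Gaussian noise is the main difficulty. One measurement depends on the values of $F$ along the whole past of a solution. The experimenter chooses that solution, and might therefore gain from tomography or from long observation times. We exclude this with perturbations of $F$ that oscillate along every admissible solution.

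For small $\beta$, oscillation alone is not enough. A perturbation interacts with the ripples it creates in $\nabla^mu$, and the resulting mean drift can be easy to detect. We therefore encode information only in the *phases* of the oscillations, and prove that the drift is independent of these phases to every order.

*Organization of the paper.* Section 2 discusses earlier work, and Section 3 defines the equations and the measurement models. Section 4 contains the identifiability bounds and Section 5 the complexity results. Parabolic estimates and the longer proofs are in the appendices.

### 1.1 Notation

Fix $n,r\in\mathbb N$, an even $m\ge2$, $\beta\ge1$ and $T>0$. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\Omega=[0,T]\times\mathbb T^n$. For $s=k+\gamma$ with $k\in\mathbb N_0$ and $\gamma\in(0,1]$, $C^s$ denotes the Hölder space $C^{k,\gamma}$.

The spatial jet of $u=(u^1,\dots,u^r)$ is
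$$Ju=(\partial^\alpha u)_{|\alpha|\le m}\in\mathbb R^d,\qquad d=r\binom{n+m}{m}.$$
We write $J'u$, and $z'$ for $z\in\mathbb R^d$, for the entries with $|\alpha|<m$. The coordinates of $z$ corresponding to $u^1$ and $\partial_1u^1$ are $z_0$ and $z_1$. The first unit vector of $\mathbb R^r$ is $e_1$. Let $A=-(-\Delta)^{m/2}$, and let $a$ be the linear map with $a(Ju)=Au$. We put $Q=[-1,1]^d$ and
$$\|F\|_Q=\sup_Q|F|,\qquad \|F\|_\beta=|F(0)|+\|\nabla F\|_{C^{\beta-1}(\mathbb R^d)},\qquad \|g\|_{(h)}=\sum_{k=0}^mh^k\|\nabla^kg\|_\infty,$$
where $C^0$ means $L^\infty$. The positive constants $c,C,h_0$ depend only on $n,r,m,\beta,T$ and on the parameters $L,R$ below. Further dependence is shown by subscripts.

## 2 Related literature

Following [1], we group earlier work by how much of the equation is taken as known.

- **White-box models.** Equation discovery methods fit a dictionary of terms [2, 3, 4]. Scholl et al. [5] characterize when a given solution determines its equation. Boullé et al. [6] prove a zero-one law for identification within a finite analytic dictionary. He, Zhao and Zhong [7] analyze what one trajectory reveals about a linear PDE, and Morina, Scholl and Holler [8] prove convergence of regularized symbolic recovery.
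- **Grey-box models.** The theory of inverse problems gives stability estimates and statistical rates for unknown terms in an equation of known form [9, 10].
- **Black-box models.** Minimax theory for operator learning, such as [11], concerns the solution map rather than $F$.

The closest statistical results concern ODEs. Schötz [12] and Schötz and Siebel [13] obtain the rate $M^{-\beta/(2(\beta+1)+d)}$ for prescribed designs; see also Henneuse [14]. We know of no earlier minimax result for an evolution PDE with a general unknown right-hand side.

Several of our tools are borrowed.

- Our estimator is a PDE version of the "stubble" estimator of [12].
- Reading a monotone evolution law from its short-time action on quadratic polynomials goes back to Alvarez, Guichard, Lions and Morel [15].
- An oscillating change of state, as in Lemma 4.4, is used for ODEs in [13].
- Theorem 5.1 uses two-scale expansions from homogenization and nonlinear geometric optics [16, 17].
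- The testing arguments are standard [18]. Their use against adaptive sampling in regression appears in [19].

## 3 Problem Setup

We wish to identify $F:\mathbb R^d\to\mathbb R^r$ on $Q$ from solutions of
$$\partial_tu=F(Ju)\ \text{ on }\Omega,\qquad u(0)=u_0.\tag{3.1}$$

### 3.1 Classes of partial differential equations

**Definition 3.1.** Fix $L\ge\|a\|_\beta+1$. We consider two classes of functions $F$ with $\|F\|_\beta\le L$.

1. *Degenerate parabolic equations* $\mathcal V$. Here $m=2$, $r=1$, and $F(u,p,X)\le F(u,p,Y)$ whenever $X\le Y$ as symmetric matrices.
2. *Parabolic systems* $\mathcal P$. Here $F=\nu a+\psi$ for some unknown $\nu\in(0,1]$, and
$$|\psi(z)-\psi(y)|\le\nu\big(\kappa_0|z-y|+L|z'-y'|\big).$$
The small constant $\kappa_0\in(0,1)$ is fixed in Appendix A.

Throughout, $\mathcal F$ is either of these classes.

The class $\mathcal V$ requires neither convexity nor uniform ellipticity. It includes Hamilton–Jacobi, Bellman and Isaacs equations. For large $L$, the class $\mathcal P$ includes the Kuramoto–Sivashinsky and Cahn–Hilliard equations, with their nonlinearities cut off outside a bounded set.

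We write $S_Fu_0$ for the solution of (3.1). It is a viscosity solution for $\mathcal V$ and a strong solution for $\mathcal P$. For $m=2$ and $r=1$ we have $\mathcal P\subset\mathcal V$, and the two notions agree (Appendix A). It therefore suffices to construct hard instances in $\mathcal P$.

### 3.2 Hausdorff distance and measurement models

The set of admissible initial conditions is $\mathcal I=\{u_0:\|u_0\|_{C^{m+\beta}(\mathbb T^n)}\le R\}$, where $R$ is large enough for Lemma 4.2.

**Definition 3.2** (after [1]). The behavior of $F$ is the set $\{S_Fu_0:u_0\in\mathcal I\}$. We denote by $\mathsf H(F,G)$ the Hausdorff distance in $L^\infty(\Omega)$ between the behaviors of $F$ and $G$.

This distance involves no derivatives of the solutions, and it does not require matching initial conditions. Clearly
$$\mathsf H(F,G)\le\mathsf D(F,G):=\sup_{u_0\in\mathcal I}\|S_Fu_0-S_Gu_0\|_\infty.$$

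**Definition 3.3.** A *strategy* with budget $(N,M)$ makes $M$ queries $(u_{0,i},t_i,x_i)\in\mathcal I\times\Omega$ involving at most $N$ distinct initial conditions. It receives the values $S_Fu_{0,i}(t_i,x_i)+\xi_i$ and returns a function $\hat F:Q\to\mathbb R^r$.

1. *Bounded noise*, as in [1]. The strategy is deterministic, its queries are fixed in advance, and $|\xi_i|\le\delta$. Let $\mathcal E(N,M,\delta)$ be the infimum over strategies of the worst-case error $\|\hat F-F\|_Q$.
2. *Gaussian noise.* The $\xi_i$ are independent $\mathcal N(0,\sigma^2I_r)$ vectors. Queries may be randomized and may depend on earlier answers. A strategy is *$\epsilon$-accurate* if $\|\hat F-F\|_Q\le\epsilon$ with probability at least $2/3$ for every $F\in\mathcal F$.

## 4 Identification results for classes of PDEs

### 4.1 Identification from the solution set

Let $k_0=\lceil\beta/m\rceil$. Choose numbers $c_i$ such that $\sum_{i=0}^{k_0}c_iP(i/k_0)=P'(0)$ for all polynomials $P$ of degree at most $k_0$, and set
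$$D_hu(x)=h^{-m}\sum_{i=0}^{k_0}c_i\,u(ih^m/k_0,x).$$
This difference quotient is accurate to order $\beta$, although solutions need not be classical.

**Lemma 4.1.** For $F\in\mathcal F$, $u_0\in\mathcal I$ and $h\le h_0$,
$$\|D_hS_Fu_0-F(Ju_0)\|_\infty\le Ch^\beta.\tag{4.1}$$

*Proof.* See Appendix B.1. ∎

Next we choose initial conditions whose jets fill $Q$ efficiently.

**Lemma 4.2.** If $R$ is large enough, every $z\in Q$ equals $Ju_0(x)$ for some smooth $u_0\in\mathcal I$ and some $x$. Moreover, for $h\le1$ there are at most $Ch^{-(d-n)}$ such functions, with at most $Ch^{-n}$ points each, such that every $z\in Q$ is within $h$ of one of the corresponding jets.

*Proof.* Fix a polynomial $\Pi$ with $\partial_1^{m-1}\Pi=|x|^2/2$. Given $z\in Q$, let $x_z\in[-1,1]^n$ consist of the entries of $z$ corresponding to $\partial_1^{m-1}\partial_iu^1$, $i=1,\dots,n$. Let $P_z$ be the $\mathbb R^r$-valued polynomial of degree at most $m$ with $J(\Pi e_1+P_z)(x_z)=z$.

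Then $\partial_1^{m-1}\partial_iP_z^1=0$ for all $i$. Hence the $P_z$ form a bounded subset of a space of dimension $d-n$. Take $u_0=\zeta\cdot(\Pi e_1+P_z)$, where $\zeta$ is a cutoff supported in $(-\pi,\pi)^n$ and equal to $1$ on $[-2,2]^n$. For the second claim, use $ch$-nets of $\{P_z\}$ and of $[-1,1]^n$. ∎

**Lemma 4.3 (Lower bound).** For $F,G\in\mathcal F$, we have $\mathsf H(F,G)\ge c\|F-G\|_Q^{1+m/\beta}$.

*Proof.* Suppose $\mathsf H(F,G)<h^{m+\beta}$ with $h\le h_0$. Write a given $z\in Q$ as $Ju_0(x)$, and choose $v_0\in\mathcal I$ with $\|S_Fu_0-S_Gv_0\|_\infty\le h^{m+\beta}$. By Lemma 4.1,
$$|F(z)-G(Jv_0(x))|\le Ch^\beta.$$
Also $\|u_0-v_0\|_\infty\le h^{m+\beta}$, so interpolation with the $C^{m+\beta}$ bound gives $|Jv_0(x)-z|\le Ch^\beta$. Since $G$ is Lipschitz, $\|F-G\|_Q\le Ch^\beta$. Now take the infimum over $h$. If no such $h$ exists, the claim follows from $\|F-G\|_Q\le C$. ∎

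**Lemma 4.4 (Upper bound).** For each $\lambda\ge2$ there is $F_\lambda\in\mathcal P$ with $\|F_\lambda-a\|_Q\ge c\lambda^{-\beta}$ and $\mathsf D(F_\lambda,a)\le C\lambda^{-m-\beta}$.

*Proof.* See Appendix B.2. ∎

Together, the two lemmas give the stability exponent.

**Theorem 4.1.** For all $F,G\in\mathcal F$,
$$\|F-G\|_Q\le C\,\mathsf H(F,G)^{\frac{\beta}{\beta+m}}.$$
The exponent cannot be increased, even if $\mathsf H$ is replaced by $\mathsf D$.

### 4.2 Identification from one solution

We shall see that the number of solutions with data in $\mathcal I$ must grow as $\epsilon\to0$. This is due to the smoothness of the data. One Lipschitz initial condition suffices for uniqueness and Hölder stability.

**Theorem 4.2.** There is a Lipschitz function $u_*$ on $\mathbb T^n$ such that, for all $F,G\in\mathcal V$,
$$\|F-G\|_Q\le C\|S_Fu_*-S_Gu_*\|_\infty^{1/(8d+3)}.$$

*Proof.* See Appendix B.3. ∎

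We do not claim that this exponent is optimal.

## 5 Complexity in learning governing equations of PDEs

### 5.1 Information-theoretic complexity

A subset of $\mathcal F$ that is $\epsilon$-separated in $\|\cdot\|_Q$ has at most $\exp(C\epsilon^{-d/\beta})$ elements [20]. By Theorem 4.1, their mutual Hausdorff distances are at least $c\epsilon^{1+m/\beta}$. The next theorem shows that one family nearly attains both extremes.

**Theorem 5.1.** Let $\beta\ge1$ and $\eta>0$. For all sufficiently small $\epsilon$ there is a finite set $\Xi\subset\mathcal P$ with $\log|\Xi|\ge\epsilon^{-d/\beta+\eta}$ such that, for all distinct $F,G\in\Xi$,
$$\|F-G\|_Q>2\epsilon\qquad\text{and}\qquad\mathsf D(F,G)\le\epsilon^{1+m/\beta-\eta}.$$

*Proof.* See Appendix B.4. ∎

For smoother equations, a different construction avoids the loss of $\eta$. For $\omega\in\{\pm1\}^\ell$, let $\omega^j$ be $\omega$ with its $j$-th sign reversed.

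**Lemma 5.1.** Let $\beta\ge m+1$. For every large integer $\lambda$ there are $\ell\ge c\lambda^d$ and equations $F_\omega\in\mathcal P$, $\omega\in\{\pm1\}^\ell$, that are pairwise at least $c\lambda^{-\beta}$ apart in $\|\cdot\|_Q$ and satisfy
$$\sum_{j=1}^\ell\big|S_{F_{\omega^j}}u_0(t,x)-S_{F_\omega}u_0(t,x)\big|^2\le C\lambda^{-2(m+\beta)}$$
for all $\omega$, all $u_0\in\mathcal I$ and all $(t,x)\in\Omega$.

*Proof.* See Appendix B.5. ∎

### 5.2 Sample complexity

We begin with the reconstruction method.

**Lemma 5.2 (Sampling result).** For $h\le h_0$ there is a fixed design with $N\le Ch^{-(d-n)}$ and $M\le Ch^{-d}$, and an estimator, such that $\|\hat F-F\|_Q\le Ch^\beta$ whenever all measurement errors are at most $h^{m+\beta}$.

*Proof.* Let $Z$ be the set of jets from Lemma 4.2. By (4.1), $k_0+1$ measurements for each $z\in Z$ give a value $y_z$ with $|y_z-F(z)|\le Ch^\beta$.

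Partition $Q$ into cubes $Q'$ with side between $\Lambda h$ and $2\Lambda h$, where $\Lambda$ is a large constant. On $Q'$, let $\hat F$ be a polynomial of degree less than $\beta$ that minimizes $\max_{z\in Z\cap3Q'}|\hat F(z)-y_z|$.

Let $P$ be the difference between this polynomial and the Taylor polynomial of $F$ at the center of $Q'$. The Taylor polynomial is a competitor in the minimization, so $|P|\le C_\Lambda h^\beta$ on $Z\cap3Q'$. By equivalence of norms on polynomials and scaling,
$$\sup_{Q'}|P|\le C_\Lambda h^\beta+h\sup_{3Q'}|\nabla P|\le C_\Lambda h^\beta+\frac{C}{\Lambda}\sup_{Q'}|P|.$$
Taking $\Lambda\ge2C$ proves the claim. ∎

**Lemma 5.3 (Number of solutions).** Let $\gamma=0$ if $\beta\ge m$, and $\gamma=1$ otherwise. For small $\epsilon$, every $\epsilon$-accurate strategy has $N\ge c\epsilon^{-(d-n-\gamma)/\beta}$, even if $\sigma=0$.

*Proof.* Fix a smooth $\chi$ supported in the unit ball with $\chi(0)=1$. Choose $\ell\ge ch^{-d}$ points $z^j\in Q\cap\{z_1\ge1/2\}$ at mutual distances at least $10h$, and put
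$$\chi_j(z)=\chi\big((z-z^j)/h\big).\tag{5.1}$$
Let $\nu=h^{\beta-1}$, $F_0=\nu a$ and $F_j=F_0+\kappa h^\beta\chi_je_1$. These belong to $\mathcal P$ for a small constant $\kappa$. Choose $h$ with $\kappa h^\beta=3\epsilon$.

The jet $e^{\nu tA}Ju_0$ of $S_{F_0}u_0$ is uniformly Lipschitz in $x$. Its variation in time, measured in $L^\infty(\mathbb T^n)$, is at most
$$\int_0^{\nu T}\|Ae^{sA}Ju_0\|_\infty\,ds\le Ch^{1-\gamma}.$$
Indeed, the integrand is at most $Cs^{-1+1/m}$ by (A.1). If $\beta\ge m$, it is bounded and $\nu\le h$. The range of the jet is therefore covered by $Ch^{-n-\gamma}$ balls of radius $h$, and it meets at most that many of the sets $\operatorname{supp}\chi_j$.

Suppose $CNh^{-n-\gamma}\le\ell/10$, and run the strategy under $F_0$. There is a $j$ such that, with probability at least $9/10$, the jets of all solutions used avoid $\operatorname{supp}\chi_j$. These solutions then also solve the equation $F_j$. With the same randomness, the runs under $F_0$ and $F_j$ thus coincide with probability at least $9/10$. Their success probabilities sum to at most $11/10<4/3$, a contradiction. ∎

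We can now state the sample complexity in both noise models.

**Theorem 5.2 (Bounded noise).** Let $N,M\ge1$ and $0\le\delta\le1$. If $\beta\ge m$, then
$$\mathcal E(N,M,\delta)\asymp N^{-\frac{\beta}{d-n}}+M^{-\frac\beta d}+\delta^{\frac{\beta}{\beta+m}}.$$
For $1\le\beta<m$ the upper bound is the same, and the lower bound holds with $d-n-1$ in place of $d-n$.

*Proof.* For the upper bound, apply Lemma 5.2 with $h=C\max\{N^{-1/(d-n)},M^{-1/d},\delta^{1/(m+\beta)}\}$. If $h>h_0$, return $\hat F=0$.

The lower bound in $N$ is Lemma 5.3. The lower bound in $\delta$ follows from Lemma 4.4 with $\lambda=C\delta^{-1/(m+\beta)}$, since $F_\lambda$ and $a$ can then produce the same data.

For the bound in $M$, take $h=cM^{-1/d}$ in (5.1), so that $\ell>rM$. Consider $F_y=a+\kappa h^\beta\sum_jy_j\chi_je_1$ for $y\in\partial[-1,1]^\ell$. The exact data lie in $\mathbb R^{rM}$ and depend continuously on $y$, by (A.2) and (A.3). The Borsuk–Ulam theorem gives a $y$ for which $F_y$ and $F_{-y}$ have the same data. These two equations are at least $2\kappa h^\beta$ apart. ∎

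**Theorem 5.3 (Gaussian noise).** Let $\epsilon$ be sufficiently small and $\sigma\ge\epsilon^{1+m/\beta}$. Put
$$N_\epsilon=\epsilon^{-(d-n)/\beta},\qquad M_\epsilon=\sigma^2\epsilon^{-2-(d+2m)/\beta}\log(1/\epsilon).$$

1. Some nonadaptive strategy with $N\le CN_\epsilon$ and $M\le CM_\epsilon$ is $\epsilon$-accurate.
2. For each $\eta>0$ and $\epsilon\le\epsilon_\eta$, every $\epsilon$-accurate strategy has $M\ge\epsilon^\eta M_\epsilon$, however large $N$ is.
3. If $\beta\ge m+1$, every $\epsilon$-accurate strategy has $M\ge cM_\epsilon$ and $N\ge cN_\epsilon$.

*Proof.* (1) Use Lemma 5.2 with $h=c\epsilon^{1/\beta}$. Repeat each measurement $\lceil C\sigma^2h^{-2(m+\beta)}\log(1/h)\rceil$ times and average. By a union bound, all averaged errors are at most $h^{m+\beta}$ with probability at least $2/3$.

(2) Let $\mathbb P_F$ be the law of a complete run under $F$. For any adaptive strategy, the chain rule for relative entropy gives
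$$\mathrm{KL}(\mathbb P_F\|\mathbb P_G)=\frac1{2\sigma^2}\,\mathbb E_F\sum_{i=1}^M\big|(S_Fu_{0,i}-S_Gu_{0,i})(t_i,x_i)\big|^2.\tag{5.2}$$
An $\epsilon$-accurate strategy identifies each element of the set $\Xi$ of Theorem 5.1 with probability at least $2/3$. Fano's inequality yields
$$\tfrac23\,\epsilon^{-d/\beta+\eta}\le\log2+M\sigma^{-2}\epsilon^{2+2m/\beta-2\eta}.$$
Replacing $\eta$ by $\eta/4$ proves the claim.

(3) The bound on $N$ is Lemma 5.3. Apply Lemma 5.1 with $\lambda=\lfloor c\epsilon^{-1/\beta}\rfloor$, so that the events $B_\omega=\{\|\hat F-F_\omega\|_Q\le\epsilon\}$ are disjoint. Write $\mathbb P_\omega$ for $\mathbb P_{F_\omega}$. The data processing inequality gives
$$\mathrm{KL}(\mathbb P_{\omega^j}\|\mathbb P_\omega)\ge\tfrac23\log\frac1{\mathbb P_\omega(B_{\omega^j})}-\log2.$$
Since $\sum_j\mathbb P_\omega(B_{\omega^j})\le1$, Jensen's inequality shows that these divergences sum over $j$ to at least $\ell(\frac23\log\ell-\log2)$.

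Average over $\omega$, and substitute $\omega\mapsto\omega^j$ in the $j$-th term. Then (5.2) and Lemma 5.1 give
$$\ell\big(\tfrac23\log\ell-\log2\big)\le2^{-\ell}\sum_\omega\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le CM\sigma^{-2}\lambda^{-2(m+\beta)}.$$
This implies $M\ge cM_\epsilon$. ∎

**Remark 5.1 (Unknown initial conditions).** Control of the initial conditions saves at most one logarithm relative to $M_\epsilon$. Suppose they are undisclosed independent draws from a law on $\mathcal I$ under which $Ju_0(0)$ has a density bounded below on $Q$. With high probability, the jets of $O(h^{-d}\log(1/h))$ draws are $h$-dense in $Q$.

Spatial differences with step $h$, exact on polynomials of degree less than $m+\beta$, recover these jets to within $Ch^\beta$ from values accurate to $h^{m+\beta}$. The fit in Lemma 5.2 then applies to the estimated jets. Thus $O(M_\epsilon\log(1/\epsilon))$ measurements suffice.

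**Remark 5.2 (Other types of equations).** Lemma 5.2 uses the evolution only through (4.1), for the smooth data of Lemma 4.2. By Taylor's theorem, (4.1) holds whenever the solutions with these data are classical and uniformly bounded in $C^{1+\beta/m}$ as functions of $t$. Under that condition the upper bounds hold for equations of any order and type, including dispersive ones.

We do not prove lower bounds for odd $m$. The gaps in Table 1 for small $\beta$ also remain open.

## Appendix A. Parabolic equations

The kernel of $e^{tA}$ on $\mathbb R^n$ is $t^{-n/m}\Upsilon(x/t^{1/m})$, where $\Upsilon$ is a Schwartz function. Let $\mathcal Gf(t)=\int_0^te^{(t-s)A}f(s)\,ds$. On bounded time intervals, on $\mathbb T^n$ or $\mathbb R^n$, and for $1<p,q<\infty$,
$$\|\nabla^ke^{tA}g\|_\infty\le C_kt^{-k/m}\|g\|_\infty,\tag{A.1}$$
$$\|J\mathcal Gf\|_{L^q_tL^p_x}\le C_{p,q}\|f\|_{L^q_tL^p_x},\tag{A.2}$$
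$$\|\mathcal Gf\|_\infty\le C_{p,q}\|f\|_{L^q_tL^p_x}\quad\text{if }\ \tfrac n{mp}+\tfrac1q<1.\tag{A.3}$$
The estimate (A.2) is maximal regularity [21]. The other two follow from the form of the kernel. For $p=q$, both (A.2) and (A.3) hold for Hilbert-space-valued $f$, by the Marcinkiewicz–Zygmund theorem and Minkowski's inequality respectively.

Let $\mu_h$ be convolution at scale $h$ with a smooth compactly supported kernel of integral $1$ whose moments of orders $1,\dots,\lceil m+\beta\rceil$ vanish. For $u_0\in\mathcal I$, $\|F\|_\beta\le L$ and $j\ge1$,
$$\begin{gathered}\|u_0-\mu_hu_0\|_{(h)}\le Ch^{m+\beta},\qquad\|F-\mu_hF\|_\infty\le Ch^\beta,\\ \|\nabla^jJ\mu_hu_0\|_\infty+\|\nabla^j\mu_hF\|_\infty\le C_jh^{-(j-\beta)_+}.\end{gathered}\tag{A.4}$$

For $F\in\mathcal V$ and continuous $u_0$, there is a unique viscosity solution. The comparison principle holds on the torus and on cylinders [22].

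For $F\in\mathcal P$ and $u_0\in\mathcal I$, there is a unique solution with $\partial_tu,Ju\in L^{p_0}(\Omega)$, where $p_0=n+m+1$. To see this, rescale time so that $\nu=1$, and consider the map $f\mapsto\psi(Je^{tA}u_0+J\mathcal Gf)$ in the norm $\|e^{-\gamma t}f\|_{L^{p_0}}$. By causality, the weight does not increase the constant in (A.2). By the kernel bounds, $J'\mathcal G$ has norm at most $C\gamma^{-1/m}$. The map is thus a contraction for small $\kappa_0$ and large $\gamma$. When $m=2$ and $r=1$, this strong solution is a viscosity solution [23].

**Lemma A.1.** Let $F\in\mathcal F$, $u_0\in\mathcal I$ and $u=S_Fu_0$. Let $v$ be smooth, put $\rho=\partial_tv-F(Jv)$, and let $h\le h_0$.

1. With suprema restricted to $t\le h^m$,
$$\|u-v\|_\infty\le C\big(\|u_0-v(0)\|_{(h)}+h^m\|\rho\|_\infty\big).$$
2. For each $\eta\in(0,1)$ there is $\kappa_\eta>0$ such that, if $F=a+\psi$ with $\operatorname{Lip}\psi\le\kappa_\eta$, then on all of $\Omega$
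$$\|u-v\|_\infty\le C_\eta\big(h^{-\eta}\|u_0-v(0)\|_{(h)}+\|\rho\|_\infty\big).$$

*Proof.* (1) For $\mathcal V$, compare $u$ with $v\pm e^{Lt}(\|u_0-v(0)\|_\infty+t\|\rho\|_\infty)$.

For $\mathcal P$, let $w(t,x)=(u-v)(h^mt,\nu^{1/m}hx)$ on $[0,1]\times\mathbb R^n$. Then $f=\partial_tw-Aw$ satisfies
$$|f|\le(\kappa_0+Lh)|Jw|+h^m\|\rho\|_\infty.$$
Let $\|\cdot\|_*$ be the supremum of the $L^{p_0}$ norms over the cylinders $[0,1]\times B(x,1)$. Split $f$ into its parts inside and outside $B(x,2)$. Applying (A.2) and (A.3) to the first part and the decay of the kernel to the second gives
$$\|w\|_\infty+\|Jw\|_*\le C\big(\|Jw(0)\|_\infty+\|f\|_*\big).$$
The norm $\|Jw\|_*$ is finite by periodicity. For small $\kappa_0$ and $h_0$, its contribution to the right side can be absorbed.

(2) Take $q=m/(m-\eta)$ and $p>\max\{n/\eta,p_0\}$. For small $\kappa_\eta$, the contraction argument gives $Ju\in L^p(\Omega)\subset L^q_tL^p_x$. With $w=u-v$,
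$$\|Je^{tA}w(0)\|_\infty\le C\min\{h^{-m},t^{-1}\}\,\|w(0)\|_{(h)}.$$
The minimum has $L^q_t$ norm at most $C_\eta h^{-\eta}$. Since $|\partial_tw-Aw|\le\kappa_\eta|Jw|+|\rho|$, (A.2) and absorption bound $\|Jw\|_{L^q_tL^p_x}$ by the right side of the claim. Now apply (A.1) and (A.3). ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 4.1

Let $F_h=\mu_hF$. Let $\sum_iv_it^i$ be the formal power series solution of $\partial_tv=F_h(Jv)$ with $v_0=\mu_hu_0$. Assign the weight $mi+|\alpha|$ to the derivative $\partial_t^i\partial^\alpha$.

We first note that bounds of the form $C_wh^{-(w-\beta)_+}$ on derivatives of weight $w$ pass from $Jv$ to $F_h(Jv)$. By the chain rule and (A.4), a derivative of $F_h(Jv)$ of weight $w\ge1$ is a sum of terms bounded by $Ch^{-e}$, where
$$e=(j-\beta)_++\sum_{l=1}^j(w_l-\beta)_+,\qquad w_l\ge1,\quad\sum_lw_l=w.$$
If $j\ge\beta$, use $(w_l-\beta)_+\le w_l-1$. If $j<\beta$, use superadditivity of $s\mapsto(s-\beta)_+$. In both cases $e\le(w-\beta)_+$.

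The identity $(i+1)!\,v_{i+1}=\partial_t^iF_h(Jv)|_{t=0}$ involves only $v_0,\dots,v_i$ on the right. Induction therefore gives
$$\|\nabla^jJv_i\|_\infty\le C_{i,j}h^{-(j+mi-\beta)_+}.$$

Now let $v=\sum_{i\le k_0}v_it^i$. For $t\le h^m$, the derivatives of $Jv$ of weight $w$ are at most $C_wh^{-(w-\beta)_+}$. The same then holds for $F_h(Jv)$. By construction, $\partial_tv$ is the Taylor polynomial in $t$ of $F_h(Jv)$ of degree $k_0-1$. Since $mk_0\ge\beta$,
$$|\partial_tv-F(Jv)|\le Ct^{k_0}h^{\beta-mk_0}+Ch^\beta\le Ch^\beta\qquad(t\le h^m).$$
Lemma A.1(1) gives $|S_Fu_0-v|\le Ch^{m+\beta}$ for $t\le h^m$. Finally, $D_hv=v_1=F_h(J\mu_hu_0)$, which is within $Ch^\beta$ of $F(Ju_0)$. ∎

### B.2 Proof of Lemma 4.4

We perturb only the first component, so assume $r=1$. Let $\Theta(s)=s+\kappa\lambda^{-m-\beta}\sin(\lambda s)$ with $\kappa$ small. For $u_0\in\mathcal I$, the function $v=\Theta^{-1}(e^{tA}u_0)$ satisfies
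$$\partial_tv=Av+\sum_{k=2}^m\frac{\Theta^{(k)}(v)}{\Theta'(v)}B_k.\tag{B.1}$$
Here $B_k$ is a sum of products of $k$ derivatives of $v$, each of positive order, with total order $m$. In particular $B_m=\pm|\nabla v|^m$. For $k<m$, each product contains a derivative of order at least $2$.

The sum in (B.1) is a function of $J'v$, which is bounded uniformly in $\lambda$ and $u_0$. Define $\psi(z')$ by multiplying this function by a fixed cutoff equal to $1$ on a sufficiently large ball. Then $\|\psi\|_{C^\beta}\le C\kappa$, so $F_\lambda=a+\psi\in\mathcal P$, and $v$ solves the equation $F_\lambda$. At the point with $z_0=\pi/(2\lambda)$, $z_1=1$ and all other entries zero, $|\psi|=\kappa\lambda^{-\beta}$.

Let $w=S_{F_\lambda}u_0-v$ and $y(t)=\|J'w(t)\|_\infty$. Then $\|w(0)\|_\infty\le\lambda^{-m-\beta}$, and (A.1) gives
$$y(t)\le Ct^{-1+1/m}\lambda^{-m-\beta}+C\int_0^t(t-s)^{-1+1/m}y(s)\,ds.$$
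The singular Grönwall inequality [24, Lemma 7.1.1] yields $y(t)\le Ct^{-1+1/m}\lambda^{-m-\beta}$. By Duhamel's formula, $\|w\|_\infty\le C\lambda^{-m-\beta}$. Since $|v-S_au_0|\le\lambda^{-m-\beta}$, the claim follows. ∎

### B.3 Proof of Theorem 4.2

Choose a sequence $z^k\in Q$ with distinct entries $z^k_0\in(-1,1)$ whose first $k$ terms are $Ck^{-1/d}$-dense in $Q$. Consider the increasing function
$$s\mapsto\frac s4+\sum_{k:\,z^k_0<s}\frac1{4k^2},\qquad s\in[-1,1].$$
Its inverse, continued as a constant across each jump, is $4$-Lipschitz. It equals $z_0^k$ on an interval $I_k\subset(-1,1)$ of length $1/(4k^2)$. Extend it to a Lipschitz function $g$ on $\mathbb T$.

Let $x^k$ be a point whose first coordinate is the midpoint of $I_k$, and let $r_k=1/(16k^2)$. Let $P_k$ be the quadratic polynomial with $JP_k(x^k)=z^k$. With a cutoff $\zeta$ equal to $1$ on $B(0,1)$ and supported in $B(0,2)$, set
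$$u_*(x)=g(x_1)+\sum_k\zeta\big((x-x^k)/r_k\big)\big(P_k(x)-z^k_0\big).$$
The summands have disjoint supports and are uniformly Lipschitz, so $u_*$ is Lipschitz. It equals $P_k$ on $B(x^k,r_k)$. Hence $|u_*-P_k|\le Ck^4|x-x^k|^3$ on $B(x^k,1)$.

Put $s=(|x-x^k|^2+C_1t)^{1/2}$ and
$$v_\pm=P_k+tF(z^k)\pm C_2k^4s^3$$
on the cylinder $|x-x^k|\le1$, $t\le t_0:=\min\{T,1/C_1\}$, where $C_1,C_2\ge1$. There $|Jv_\pm-z^k|\le CC_2k^4s$, with $C$ independent of $C_1$ and $C_2$, while
$$\partial_tv_\pm=F(z^k)\pm\tfrac32C_1C_2k^4s.$$
For large $C_1$, therefore, $v_+$ is a supersolution and $v_-$ a subsolution. Since $|S_Fu_*|\le C$, they enclose $S_Fu_*$ on the parabolic boundary when $C_2$ is large. Comparison gives
$$|S_Fu_*(t,x^k)-z^k_0-tF(z^k)|\le Ck^4t^{3/2}.$$
The same holds for $G$. With $\delta=\|S_Fu_*-S_Gu_*\|_\infty$ we obtain
$$\|F-G\|_Q\le C\big(k^{-1/d}+k^4t^{1/2}+\delta/t\big).$$
For any $\epsilon\in(0,1]$ with $\delta\le\epsilon^{8d+3}$, the choices $k=\lceil\epsilon^{-d}\rceil$ and $t=t_0\epsilon^{8d+2}$ bound this by $C\epsilon$. The case $\delta>1$ is trivial. ∎

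### B.4 Proof of Theorem 5.1

Fix $\eta\in(0,1)$. In this proof constants may depend on $\eta$, and $h$ is sufficiently small.

**Step 1: the equations.** Put
$$K=h^{-\eta},\qquad\lambda=K/h,\qquad b=\lambda^{-\beta}/K=h^{\beta+(\beta+1)\eta}.$$
With the $\ell\ge ch^{-d}$ bumps from (5.1), define for $\omega\in\{0,\pi\}^\ell$
$$\psi_\omega(z)=b\sum_j\chi_j(z)\cos(\lambda z_0+\phi_j)\,e_1,\qquad\phi_j=\omega_j-\lambda z^j_0.$$
Then $\|\psi_\omega\|_{C^\beta}\le C/K$. Hence $F_\omega=a+\psi_\omega$ lies in $\mathcal P$, and Lemma A.1(2) applies to it. Evaluation at the points $z^j$ shows that distinct $F_\omega$ are at least $2b$ apart. We shall prove
$$\mathsf D(F_\omega,F_{\omega'})\le Ch^{m+\beta-\eta}.\tag{B.2}$$
As $\eta$ is arbitrary, the theorem then follows with $\epsilon=b/2$.

**Step 2: the phase as an independent variable.** Fix $u_0\in\mathcal I$, and let $U=e^{tA}\mu_hu_0$ and $\Phi=U^1$. For a smooth function $g(t,x,\theta)$ on $\Omega\times\mathbb T$, write $g=\mathcal O(\varrho)$ if
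$$|(h^m\partial_t)^i(h\partial_x)^\alpha\partial_\theta^kg|\le C_{i,\alpha,k}\,\varrho\quad\text{for all }i,\alpha,k,$$
uniformly in $h$ and $u_0$. By (A.1) and (A.4), $JU=\mathcal O(1)$, while $h\nabla JU$ and $h^m\partial_tJU$ are $\mathcal O(h)$.

Introduce the operators
$$\tilde\partial_i=\partial_i+\lambda(\partial_i\Phi)\partial_\theta,\qquad\tilde\partial_t=\partial_t+\lambda(\partial_t\Phi)\partial_\theta.$$
Form $\tilde J$ and $\tilde A$ from them, and put $\mathcal L=\tilde\partial_t-\tilde A$. These operators compute the derivatives of $g(t,x,\lambda\Phi+\phi)$ for any constant $\phi$. Define
$$\mathcal N(W)=b\sum_j\chi_j(JU+\tilde JW)\cos(\theta+\lambda W^1)\,e_1.$$
We shall solve $\mathcal LW=\mathcal N(W)$ approximately. This equation does not involve $\omega$.

Let $E=\bigcup_j\{(t,x):|JU-z^j|\le2h\}$. On $E$ we have $\partial_1\Phi\ge1/4$. Call $g$ *localized* if it is independent of $\theta$ for $(t,x)\notin E$. The operators above preserve this property.

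Suppose $\tilde JW$ and $\tilde JW'$ are $\mathcal O(1/\lambda)$. Then $|\tilde JW|<h$, so $\mathcal N(W)$ vanishes off $E$. All scaled derivatives of positive order of $(JU+\tilde JW)/h$ and of $\theta+\lambda W^1$ are bounded, so $\mathcal N(W)=\mathcal O(b)$. Differentiating $\mathcal N$ along the segment from $W'$ to $W$, and using $b/h\le b\lambda\le1/K$, we get
$$\tilde J(W-W')=\mathcal O(\varrho)\quad\Longrightarrow\quad\mathcal N(W)-\mathcal N(W')=\mathcal O(\varrho/K).\tag{B.3}$$

**Step 3: an approximate inverse of $\mathcal L$.** A bar denotes the mean in $\theta$. For localized $f=\mathcal O(\varrho)$ put
$$\mathcal Tf=\mathcal G\bar f+(\lambda|\nabla\Phi|)^{-m}(-\partial_\theta^2)^{-m/2}(f-\bar f),$$
where the second term is set to zero off $E$. That term is smooth, has mean zero and is $\mathcal O(\varrho\lambda^{-m})$. Thus $\mathcal Tf$ is localized. We claim that
$$\tilde J\mathcal Tf=\mathcal O\big(\varrho\log(1/h)\big),\qquad\mathcal L\mathcal Tf-f=\mathcal O(\varrho/K).\tag{B.4}$$

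For the first term of $\mathcal Tf$ we have $\mathcal L\mathcal G\bar f=\bar f$, and by (A.1)
$$|J\mathcal G\bar f|\le C\varrho\int_0^T\min\{h^{-m},s^{-1}\}\,ds\le C\varrho\log(1/h).$$
Scaled spatial derivatives obey the same bound because they commute with $\mathcal G$. Scaled time derivatives are handled inductively through $\partial_t\mathcal G\bar f=A\mathcal G\bar f+\bar f$.

For the second term, note that
$$\lambda^{-1}\tilde\partial_i=(\partial_i\Phi)\partial_\theta+K^{-1}h\partial_i,\qquad\lambda^{-m}\tilde\partial_t=K^{-m}h^m\partial_t+\lambda^{1-m}(A\Phi)\partial_\theta.$$
Hence $\lambda^{-m}\tilde J$ preserves $\mathcal O$-bounds. Since $m\ge2$, we also have
$$\lambda^{-m}\mathcal L=|\nabla\Phi|^m(-\partial_\theta^2)^{m/2}+K^{-1}\mathcal L_1,$$
where $\mathcal L_1$ preserves $\mathcal O$-bounds. This proves (B.4).

**Step 4: iteration.** Set $W_0=0$, $f_i=\mathcal LW_i-\mathcal N(W_i)$ and $W_{i+1}=W_i-\mathcal Tf_i$. Then $f_0=\mathcal O(b)$ and
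$$f_{i+1}=(f_i-\mathcal L\mathcal Tf_i)-\big(\mathcal N(W_{i+1})-\mathcal N(W_i)\big).$$
For small $h$ we have $\log(1/h)\le K^{1/2}$, and hence $b\log(1/h)\le1/\lambda$. Induction using (B.3) and (B.4) shows that $W_i$ and $f_i$ are localized and that
$$\tilde JW_i=\mathcal O\big(b\log(1/h)\big),\qquad f_i=\mathcal O(bK^{-i/2}).$$
Stop at $i=\lceil2m/\eta\rceil$ and call the result $W$. It satisfies
$$|\mathcal LW-\mathcal N(W)|\le Ch^{m+\beta},\qquad\bar W(0)=0,\qquad W-\bar W=\mathcal O(b\lambda^{-m}).\tag{B.5}$$

**Step 5: inserting the phases.** The relatively open sets $O_j=\{(t,x):|JU-z^j|<3h\}$ are disjoint and cover $E$. Define
$$v_\omega=\begin{cases}U+W(t,x,\lambda\Phi+\phi_j)&\text{on }O_j,\\ U+\bar W&\text{off }E.\end{cases}$$
Because $W$ is localized, the definitions agree on overlaps, and $v_\omega$ is smooth.

On $O_j$ we have $|Jv_\omega-z^j|<4h$, so only the $j$-th bump can be active. Hence $\psi_\omega(Jv_\omega)$ equals $\mathcal N(W)$ evaluated at $\theta=\lambda\Phi+\phi_j$. Off $E$, both vanish. By (B.5) and (A.4), therefore,
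$$\|\partial_tv_\omega-F_\omega(Jv_\omega)\|_\infty\le Ch^{m+\beta},\qquad\|u_0-v_\omega(0)\|_{(h)}\le Ch^{m+\beta}.$$
The second bound uses $h^k\lambda^{k-m}\le h^m$ for $k\le m$.

Lemma A.1(2) and (B.5) now give
$$\|S_{F_\omega}u_0-(U+\bar W)\|_\infty\le Ch^{m+\beta-\eta}.$$
The function $U+\bar W$ does not depend on $\omega$, and (B.2) follows. ∎

### B.5 Proof of Lemma 5.1

**Step 1: the equations.** Let $z^1,\dots,z^\ell$ be the points of $(2\pi/\lambda)\mathbb Z^d$ in $Q\cap\{z_1\ge1/2\}$. Consider the normalized Fejér kernel
$$\mathcal K(y)=\Big|\lambda^{-d}\sum_{k\in\{0,\dots,\lambda-1\}^d}e^{ik\cdot y}\Big|^2=\sum_{|k|_\infty<\lambda}\hat{\mathcal K}(k)e^{ik\cdot y}.$$
It satisfies $\mathcal K(z^l-z^j)=\delta_{jl}$, $\sum_j\mathcal K(z-z^j)\le1$ and $0\le\hat{\mathcal K}\le\lambda^{-d}$. Split its frequencies into $2^d$ blocks, each consisting of frequencies distinct modulo $\lambda$. The discrete Parseval identity then gives, for any complex numbers $y_k$,
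$$\sum_j\Big|\sum_k\hat{\mathcal K}(k)e^{-ik\cdot z^j}y_k\Big|^2\le4^d\max_k|y_k|^2.\tag{B.6}$$

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. For a large fixed integer $\Lambda$ and a small $\kappa>0$, set
$$\psi_j(z)=\kappa\lambda^{-\beta}\zeta(z_1)\cos(\Lambda\lambda z_0)\,\mathcal K(z-z^j)\,e_1,\qquad\psi_\omega=\sum_j\omega_j\psi_j.$$
Bernstein's inequality gives $\|\nabla^i\psi_\omega\|_\infty\le C_i\kappa\lambda^{i-\beta}$. Thus $F_\omega=a+\psi_\omega\in\mathcal P$, and distinct $F_\omega$ are at least $2\kappa\lambda^{-\beta}$ apart. Also,
$$\psi_j=\kappa\lambda^{-\beta}\operatorname{Re}\sum_k\hat{\mathcal K}(k)e^{-ik\cdot z^j}g_k\,e_1,\qquad g_k(z)=\zeta(z_1)e^{i(k\cdot z+\Lambda\lambda z_0)}.\tag{B.7}$$

**Step 2: the response to one plane wave.** Let $u=S_{F_\omega}u_0$. We claim that
$$\|\mathcal G[g_k(Ju)]\|_\infty\le C\lambda^{-m}\qquad(|k|_\infty<\lambda).\tag{B.8}$$
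Put $U=e^{tA}\mu_{1/\lambda}u_0$. By (A.2) and (A.4), $\|Ju-JU\|_{L^{p_0}}\le C\lambda^{-\beta}$. Since $\operatorname{Lip}g_k\le C\lambda$ and $\beta\ge m+1$, (A.3) allows us to replace $u$ by $U$ in (B.8).

Now $g_k(JU)=\zeta(\partial_1U^1)e^{i\lambda\Phi}$ with $\Phi=\Lambda U^1+k\cdot JU/\lambda$. On the support of the amplitude, $\partial_1\Phi\ge\Lambda/4-C\ge1$ if $\Lambda$ is large. Spatial derivatives of $JU$ are bounded up to order $m+1$, and those of order $m+2$ are at most $C\lambda$.

Integrate by parts $m+1$ times in the first spatial variable against the kernel of $e^{sA}$. A derivative of $\Phi$ of order $m+2$ occurs only in terms where the kernel is not differentiated. Hence, uniformly in $t$,
$$\|e^{sA}g_k(JU(t))\|_\infty\le C\min\big\{1,\ \lambda^{-m-1}\big(s^{-1-1/m}+\lambda\big)\big\}.$$
Integration over $s\in[0,T]$ proves (B.8).

**Step 3: the nonlinear remainder.** Let $w_j=S_{F_{\omega^j}}u_0-u$. Then $w_j=\mathcal G(f_j+\rho_j)$, where
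$$f_j=-2\omega_j\psi_j(Ju),\qquad\rho_j=\psi_{\omega^j}(Ju+Jw_j)-\psi_{\omega^j}(Ju).$$
Regard $w$, $f$ and $\rho$ as vectors indexed by $j$, with the Euclidean norm. By (B.6)–(B.8) and the Lipschitz bound on $\psi_{\omega^j}$, pointwise
$$|f|\le C\lambda^{-\beta},\qquad|\mathcal Gf|\le C\lambda^{-m-\beta},\qquad|\rho|\le C\lambda^{1-\beta}|Jw|.$$
For large $\lambda$, the vector-valued form of (A.2) and absorption give $\|Jw\|_{L^{p_0}}\le C\lambda^{-\beta}$. By (A.3),
$$|\mathcal G\rho|\le C\lambda^{1-2\beta}\le C\lambda^{-m-\beta}.$$
Hence $|w|\le C\lambda^{-m-\beta}$ everywhere on $\Omega$. ∎
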